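\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\def\LL{$\mathcal L$}
\def\FF{$\mathcal F$}
\def\tw{\tilde w}
\def\tO{\widetilde O}
\def\eps{\varepsilon}
\def\Z{\mathbb Z}

\title[Faster pricing in a Stackelberg Subset Sum game]{On Faster Pricing against a Greedy Follower in a Stackelberg Subset Sum Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the Stackelberg Subset Sum game of Pferschy, Nicosia and Pacifici, a leader revises the weights of some of $n$ items, and a follower then fills a knapsack of capacity $c$ by the greedy rule. These authors compute an optimal revision in time $O(nc^2)$ when the leader acts on the follower's objective, and in time $O(n^{3/2}c)$ when it acts on the capacity constraint.

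For the first variant we give a Monte Carlo algorithm running in time $\tO(n+\Delta^2)$, where $\Delta\le c$ is the largest item weight. The capacity, which may be of order $n\Delta$, thus disappears from the bound. Any exponent below $2$ would also lower the exponent of the classical dynamic program for partitioning numbers into three parts of equal sum.

For the second variant we give a deterministic algorithm running in time $\tO(n+c)$. Here the exponent of $c$ is optimal under the Strong Exponential Time Hypothesis.
\end{abstract}

\maketitle

\section{Introduction}

In a \emph{Stackelberg game} a leader \LL{} fixes some data of an optimization problem, a follower \FF{} solves that problem, and the solution determines what the leader earns. Pricing games of this kind are often very hard when the follower optimizes exactly; see \cite{GHRW}. Briest et al.\ \cite{BGHV} studied followers who run a publicly known heuristic instead.

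The Subset Sum Problem (SSP) asks for the heaviest subset of $n$ items that fits into a capacity $c$. Its textbook running time $O(nc)$ was reduced to $\tO(n+c)$ by Bringmann \cite{Bri} with randomization, and by Chan \cite{Chan} without it. A more demanding goal is a bound in terms of the largest weight $\Delta$ alone. Recently Chen, Mao and Zhang \cite{CMZ} and Jin and Mao \cite{JM} reached $O(n+\Delta^{1+\eps})$ for every fixed $\eps>0$.

Pferschy, Nicosia and Pacifici \cite{PNP} introduced a Stackelberg game on SSP with a greedy follower. The leader changes the weights of its items either in the objective (\emph{Objective-control}) or in the constraint (\emph{Constraint-control}). They proved that neither variant has a polynomial constant-factor approximation unless $\mathcal P=\mathcal{NP}$. They also gave exact algorithms with running times $O(nc^2)$ and $O(n^{3/2}c)$, respectively \cite[Theorems 2 and 4]{PNP}. Knapsack versions of the game followed in \cite{PNP19,PNPS}. We know of no published improvement of the two running times.

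In this paper we improve both. Let $\Delta_L$ and $\Delta_F$ be the largest weights among the leader's items and among the remaining items.
\begin{itemize}
\item Objective-control is solved, with high probability, in time
\[
\tO\bigl(n+\Delta_F^2+\min\{c,\Delta_L^2\}\bigr),
\]
and hence in time $\tO(n+\Delta^2)$ (Theorem~\ref{th:obj}).
\item Constraint-control is solved deterministically in time $\tO(n+c)$ (Theorem~\ref{th:con}). The exponent of $c$ is optimal under the Strong Exponential Time Hypothesis, SETH (Theorem~\ref{th:conlb}).
\end{itemize}

The first bound should also be compared with what current SSP algorithms give directly. The leader has to select two disjoint sets of items. The algorithm of Antonopoulos et al.\ \cite{APPV} for disjoint subsets therefore yields randomized time $\tO(n+c^2)$. This becomes $\tO(n+c\Delta)$ once one notes that, except in an easy case, one of the two sets weighs less than $\Delta$. Our bound matches the latter for $c=O(\Delta)$ and gains a factor $c/\Delta$ in its second term, which may be of order $n$. Chen, Mao and Zhang \cite{CMZ} solve two-dimensional SSP in time $O(n+\Delta^{2+\eps})$. Their theorem, however, concerns one target and two options per item, whereas our items have three options and the follower creates many targets.

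Our algorithm rests on a trade-off. Roughly speaking, for each $k$ we can set aside items of total weight $\tO(\Delta^2/k)$ so that the other items either have only $O(k)$ small subset sums or attain a long arithmetic progression. The dynamic program can then be ordered so that its table has $O(k)$ rows whenever it has $\tO(\Delta^2/k)$ columns.

Several ingredients come from earlier work. Playing sparse sumsets against the theorem of Szemer\'edi and Vu \cite{SV} is an idea of Chen, Lian, Mao and Zhang \cite{CLMZ}. The treatment of common divisors follows Galil and Margalit \cite{GM} and Bringmann and Wellnitz \cite{BW}. Growing subset sums greedily is a standard device, used for instance in \cite{CFP}, and subtracting exceptional items from a set of targets appears in \cite{CMZ}.

Section~\ref{sec:def} states the two problems and Section~\ref{sec:tools} lists the results we import. Sections~\ref{sec:obj} and~\ref{sec:con} treat the two variants, each with an algorithm followed by a negative result. Section~\ref{sec:concl} collects open questions.

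\subsection{Problem Definition}\label{sec:def}

The $n$ items have positive integer weights $w_j$. They are split into the set $L$ of \LL-items and the set $F$ of \FF-items. We write $w(X)$ for the total weight of a set $X$ and $\Sigma(X)=\{w(X'):X'\subseteq X\}$ for its subset sums. All intervals are intervals of integers.

The leader announces a value $\tw_j\ge0$ for each $j\in L$, and the follower faces a knapsack problem of integer capacity $c$. An \FF-item has profit and size $w_j$. The follower applies {\sc Greedy}: it scans the items by non-increasing ratio of profit to size, breaks ties in favour of heavier items, and packs each item that still fits.

Let $\rho(z)$ be the capacity that remains when {\sc Greedy} is run on $F$ alone with capacity $z$. We use the following formulations from \cite[Sections 2 and 3]{PNP}. As in that paper, we neglect the arbitrarily small amounts $\eps$ that serve to order the items.

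\smallskip\noindent
\emph{1. Objective-control.} An item $j\in L$ has profit $\tw_j$ and size $w_j$, and \LL{} earns $w_j-\tw_j$ if it is packed. The leader's problem is
\begin{equation}\label{eq:obj}
\max\bigl\{w(S_2): S_1,S_2\subseteq L \text{ disjoint},\ w(S_1)\le c,\ w(S_2)\le\rho(c-w(S_1))\bigr\}.
\end{equation}
The set $S_1$ is packed before the \FF-items and $S_2$ after them. The leader achieves this with $\tw_j=w_j+\eps$ on $S_1$, $\tw_j=\eps$ on $S_2$, and $\tw_j=0$ elsewhere.

\smallskip\noindent
\emph{2. Constraint-control.} An item $j\in L$ has profit $w_j$ and size $\tw_j$, and \LL{} earns $\tw_j-w_j$ if it is packed. The leader's optimal value is the larger of $0$ and
\begin{equation}\label{eq:con}
\max\bigl\{\rho(c-w(S_1))-w_j: j\in L,\ S_1\subseteq L\setminus\{j\},\ w(S_1)\le c\bigr\}.
\end{equation}
To obtain a positive value, the leader lowers the sizes in $S_1$ by $\eps$, gives $j$ the size $\rho(c-w(S_1))$, and gives its other items the size $c+1$.

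\smallskip
Items heavier than $c$ affect neither optimal value, so we delete them. Then $\Delta=\max\{\Delta_L,\Delta_F\}\le c$, where the largest weight of an empty set is taken to be $1$. We work on a word RAM, and $\tO$ hides factors polylogarithmic in $n+c$. Problem~\eqref{eq:obj} is trivial for $c>n\Delta$, so for that problem these factors are polylogarithmic in $n+\Delta$.

\subsection{Known Tools}\label{sec:tools}

All algorithms in the following list are deterministic.
\begin{itemize}
\item[(T1)] The set $\Sigma(X)\cap[0,t]$ can be computed in time $\tO(|X|+t)$ \cite{Chan}. A subset attaining a given element is found within the same bound: halve $X$, split the target, and recurse. At most $t/a$ items of weight $a$ matter, so the time is $\tO(t)$ if $X$ is given by an array of multiplicities.
\item[(T2)] If all weights in $X$ are at most $D$, a subset of prescribed weight, if one exists, can be found in time $O(|X|+D^{1+o(1)})$ \cite[Theorem 1.1]{JM}.
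\item[(T3)] For nonempty $V,V'\subseteq[0,t]$, the sumset $V+V'$ can be computed in time $|V+V'|$ times a polylogarithm of $t$ \cite{BFN}. Shifting and encoding pairs as integers extends this to subsets of $\Z^2$.
\item[(T4)] There is an absolute integer constant $\kappa\ge1$ with the following property. Let $k\ge1$, let $V_1,\dots,V_h\subseteq[0,\beta]$ have more than $k$ elements each, and let $hk\ge\kappa\beta$. Then $V_1+\dots+V_h$ contains an arithmetic progression of $\beta+1$ distinct terms. This is the case $d=1$ of \cite[Corollary 5.2]{SV}, applied after trimming the sets to size $k+1$.
\item[(T5)] A family of strings can be maintained under splitting, concatenation and equality tests, without destroying the arguments, in polylogarithmic time per operation \cite{MSU}.
\end{itemize}

\section{Objective-control model}\label{sec:obj}

The algorithm of \cite{PNP} tabulates all pairs $(w(S_1),w(S_2))$. We cannot afford this table, since even one of its rows may be longer than $n+\Delta^2$. We first show that the capacity left by the follower repeats a single pattern of length $\Delta_F$. We then split the leader's items into groups that can be processed against this pattern one after another.

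\subsection{The capacity left by the follower}

Let $f_1\ge\dots\ge f_p$ be the weights of the \FF-items and let $P_i=f_1+\dots+f_i$, with $P_0=0$. Clearly $\rho(z)=z-P_p$ for $z\ge P_p$.

\begin{lemma}\label{lem:greedy}
Let $F\ne\emptyset$.
\begin{itemize}
\item[(a)] The values $\rho(0),\dots,\rho(t)$ can be computed in time $\tO(n+t)$.
\item[(b)] If $0\le i<p$ and $0\le z<f_{i+1}$, then $\rho(P_i+z)=\rho(z)$.
\item[(c)] The interval $[0,f_1)$ splits into \emph{gaps} $[o,o+\ell)$ such that $\rho(o+u)=u$ for $0\le u<\ell$. For each gap, every $f_i>o$ satisfies $f_i\ge o+\ell$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $z<f_p$, then $\rho(z)=z$. Otherwise {\sc Greedy} begins by packing a maximal run of consecutive items $i,\dots,j$, which we find by binary search. Let $z'<z$ be the capacity left after this run. If $j=p$, then $\rho(z)=z'$. If $j<p$, then $z'<f_{j+1}$. A new execution with capacity $z'$ skips the first $j+1$ items and then agrees with the present one, so $\rho(z)=\rho(z')$.

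(b) The first $i$ items are packed and leave $z<f_{i+1}$. The argument just given applies.

(c) Compare the executions with capacities $z$ and $z+1$. If all their decisions agree, then $\rho(z+1)=\rho(z)+1$. Otherwise the first item on which they differ fills the larger knapsack exactly, and $\rho(z+1)=0$. We therefore start a gap at each zero of $\rho$ in $[0,f_1)$. The last claim holds because $\rho(f_i)=0$.
\end{proof}

\begin{example}
{\small Let the \FF-items weigh $13,9,9,2$. The gaps are $[0,2)$, $[2,9)$, $[9,11)$ and $[11,13)$. The second gap recurs at $[15,22)$ and $[24,31)$, that is, shifted by $P_1=13$ and $P_2=22$. Now let $c=26$ and let the \LL-items weigh $5,6,7$. With $S_1=\emptyset$ only $\rho(26)=2$ is left, and \LL{} earns nothing. Placing the item of weight $5$ first leaves $\rho(21)=6$, and \LL{} earns $6$. This is optimal, because no gap is longer than $7$.}
\end{example}

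Let $p(o)$ be the number of \FF-items heavier than $o$. We call a point $(u,y)$ \emph{attainable} for the gap $[o,o+\ell)$ if
\begin{equation}\label{eq:att}
u=c-o-P_i-w(S_1),\qquad y=w(S_2)
\end{equation}
for some disjoint $S_1,S_2\subseteq L$ and some $0\le i<p(o)$. By Lemma~\ref{lem:greedy}, the feasible solutions of \eqref{eq:obj} with $c-w(S_1)<P_p$ are exactly those that yield, for some gap, an attainable point with $y\le u<\ell$.

The lengths of the gaps add up to $\Delta_F$. Hence we may spend time $\tO(\ell^2)$ on a gap of length $\ell$.

\subsection{Splitting the small items}\label{sec:split}

Fix a power of two $s\ge2$, and call an item \emph{small} if its weight is at most $s$. For a set $X$ of small items put
\[
Y(X)=\Sigma(X)\cap[0,2s].
\]
Throughout, $k$ is a power of two with $1\le k\le s$, and
\[
\lambda=\lfloor\log_{3/2}s\rfloor+1,\qquad \beta=2s\lambda,\qquad h_k=\kappa\beta/k,\qquad M_k=2h_k\beta .
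\]
Thus $M_k=\tO(s^2/k)$. Since $\beta\ge2s$, we also have
\begin{equation}\label{eq:M}
M_k\ge s+h_k\beta+h_ks .
\end{equation}
In this subsection sets of items are stored as arrays of $s$ multiplicities. A \emph{$k$-block} is a set $Q$ with $w(Q)\le\beta$ and $|\Sigma(Q)|>k$.

\begin{lemma}\label{lem:block}
Given a set $X$ of small items, in time $\tO(s)$ one finds either a $k$-block $Q\subseteq X$, or a set $Q\subseteq X$ with $w(Q)\le\beta$ and $|Y(X\setminus Q)|<2k$.
\end{lemma}

\begin{proof}
We maintain $Q$ and a set $V\subseteq\Sigma(Q)$, starting from $Q=\emptyset$ and $V=\{0\}$. We stop as soon as $|V|>k$ or $|Y(X\setminus Q)|<2k$.

Suppose neither holds. Since $\sum_{y\in\Z}|V\cap(V+y)|=|V|^2$, some $y\in Y(X\setminus Q)$ satisfies
\[
|V\cap(V+y)|\le |V|^2/(2k)\le|V|/2 .
\]
We add to $Q$ a subset of $X\setminus Q$ of weight $y$, and we replace $V$ by $V\cup(V+y)$.

Each step multiplies $|V|$ by at least $3/2$. As $k\le s$, there are at most $\lambda$ steps, so $w(Q)\le2s\lambda=\beta$. A step takes time $\tO(s)$: we use (T1) for $Y(X\setminus Q)$ and for the subset, and one fast Fourier transform (FFT) convolution for all the overlaps.
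\end{proof}

Let $X$ be nonempty and let $d$ be the greatest common divisor of its weights. We call $X$ \emph{$k$-stable} if, for every integer $m\ge2$, the items whose weight is not a multiple of $md$ weigh more than $M_k$ in total. Taking $m=s+1$ shows that then $w(X)>M_k$.

Any set of small items can be made $k$-stable or empty by deleting weight at most $\lambda M_k$, in time $\tO(s)$. Indeed, a sieve tests all $m\le s+1$ in time $\tO(s)$. If some $m$ violates the condition, we delete the items that are not multiples of $md$. This empties the set or at least doubles $d$, so it happens at most $\log_2s+1\le\lambda$ times.

\begin{lemma}\label{lem:fill}
Let $X$ be a $k$-stable set of small items whose weights have greatest common divisor $d$. Let $Z\subseteq X$ with $w(Z)\le s$. If $X\setminus Z$ contains $h_k$ disjoint $k$-blocks, then $\Sigma(X\setminus Z)$ contains every multiple of $d$ in $[M_k,w(X)-M_k]$.
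\end{lemma}

\begin{proof}
Write $h=h_k$ and let $Q$ be the union of the blocks, so that $w(Q)\le h\beta$. By (T4), $\Sigma(Q)$ contains a progression $a,a+e,\dots,a+\beta e$ with $e\ge1$. It lies in $[0,h\beta]$, so $e\le h$. Both $a$ and $e$ are multiples of $d$. Put $e'=e/d$.

We next choose a set $Q'\subseteq X\setminus(Z\cup Q)$ of fewer than $e'$ items whose subset sums, divided by $d$, cover all residues modulo $e'$. Start from $Q'=\emptyset$, and let $V$ be the set of residues covered so far. Suppose that some residue is missing. The translations that preserve $V$ then form a proper subgroup of $\Z/e'\Z$, namely the multiples of some divisor $m\ge2$ of $e'$. By stability and \eqref{eq:M}, the items outside $Z\cup Q$ that are not multiples of $md$ weigh more than $hs$. There are thus more than $h\ge e'$ of them, and one is not yet in $Q'$. Adding it to $Q'$ enlarges $V$. After fewer than $e'$ steps all residues are covered, and $w(Q')\le es\le hs$.

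Let $t$ be a multiple of $d$ in $[a+es,a+e\beta]$. Some $r\in\Sigma(Q')$ satisfies $r\equiv t-a\pmod e$, and then $t-r$ belongs to the progression. Since $\beta\ge2s$, the set $\Sigma(Q\cup Q')$ contains all multiples of $d$ in $[a',a'+s]$, where $a'=a+es\le h\beta\le M_k$.

Finally, let $x$ be a multiple of $d$ in $[M_k,w(X)-M_k]$. By \eqref{eq:M}, the items outside $Z\cup Q\cup Q'$ weigh at least $w(X)-M_k\ge x-a'\ge0$. List them in any order and take the longest prefix of weight at most $x-a'$. The amount still missing from $x$ is a multiple of $d$ in $[a',a'+s]$, and a subset of $Q\cup Q'$ supplies it.
\end{proof}

We can now prove the trade-off described in the introduction.

\begin{lemma}\label{lem:split}
Let $A$ be a set of small items. In time $\tO(|A|+s^2)$ one finds a power of two $k_0\le s$ and a partition of $A$ into possibly empty sets $C,E_{k_0},E_{2k_0},\dots,E_s$ with the following properties.
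\begin{itemize}
\item[(a)] $w(E_k\cup E_{2k}\cup\dots\cup E_s)\le2(\lambda+1)M_k$ for $k=k_0,2k_0,\dots,s$.
\item[(b)] $|Y(C\cup E_{k_0}\cup\dots\cup E_k)|<4k$ for $k=k_0,2k_0,\dots,s$.
\item[(c)] Suppose $C\ne\emptyset$, and let $d$ be the greatest common divisor of its weights. Then $w(C)>M_{k_0}$. Moreover, for each $y\in Y(C)\cap[0,s]$ one obtains a set $Z_y\subseteq C$ of weight $y$ such that $\Sigma(C\setminus Z_y)$ contains all multiples of $d$ in $[M_{k_0},w(C)-M_{k_0}]$.
\end{itemize}
\end{lemma}

\begin{proof}
Start with $X=A$ and perform rounds $k=s,s/2,\dots,1$. The items deleted from $X$ in round $k$ form $E_k$. We maintain that $|Y(X)|<4k$ at the start of round $k$. This holds initially because $2s+1<4s$.

In round $k$ we first make $X$ $k$-stable or empty, and we stop if it is empty. We then run one \emph{trial} for each $y\in Y(X)\cap[0,s]$, each on a fresh copy of $X$. The trial removes a subset $Z_y$ of weight $y$. It then applies Lemma~\ref{lem:block} up to $h_k$ times, removing the returned set each time. It succeeds if it obtains $h_k$ blocks, and it fails as soon as the second outcome of that lemma occurs.

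If all trials succeed, we stop. Otherwise a failed trial has found items of weight at most $s+h_k\beta\le M_k$ whose removal leaves $|Y(X)|<2k$. We delete these items from $X$, which gives the invariant for the next round. If this happens for $k=1$, then $Y(X)=\{0\}$, so $X$ is empty and we stop.

Let $k_0$ be the last round and let $C$ be the final set $X$. We have $w(E_k)\le(\lambda+1)M_k$ and $M_{2k}=M_k/2$, which gives (a). Statement (b) is the invariant. If $C\ne\emptyset$, then $C$ is $k_0$-stable and all trials of the last round succeeded, so Lemma~\ref{lem:fill} gives (c).

Round $k$ has fewer than $4k$ trials, each of cost $\tO(h_ks)=\tO(s^2/k)$. This proves the time bound.
\end{proof}

\subsection{Two subroutines}

For a set $X$ of small items let
\[
R(X)=\bigl\{(w(X_1),w(X_2)): X_1,X_2\subseteq X\text{ disjoint},\ w(X_2)\le s\bigr\}.
\]
The first subroutine is the two-level colour coding of \cite{Bri}, in the version for disjoint sets of \cite{APPV}. We run it with sparse sumsets, so that only the occupied rows are paid for. It is our only use of randomness.

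\begin{lemma}\label{lem:table}
Let $s\le M\le(n+c)^{O(1)}$ and fix a constant $\alpha$. In time $\tO(|X|+M\,|Y(X)|)$ one computes a subset of $R(X)\cap([0,M]\times[0,s])$ that equals this set with probability at least $1-(n+c)^{-\alpha}$. Sets $X_1,X_2$ for any one computed point can be recovered within the same time.
\end{lemma}

\begin{proof}
Let $g\ge6$ be an integer of order $\log(n+c)$. For each power of two $b\le s$, distribute the items with weight in $(b/2,b]$ independently and uniformly among $\lceil4M/b\rceil$ groups.

For each group repeat the following $g$ times. Distribute its items at random among $g^2$ cells, and add up, over all cells, the sets
\[
\{(0,0)\}\cup\{(w_j,0),(0,w_j): j\text{ in the cell}\}.
\]
The set of the group is the union of the $g$ results. Then add up the sets of all groups along a balanced binary tree. After every addition discard the points whose second coordinate exceeds $s$. At the end also discard those whose first coordinate exceeds $M$. No item is used twice, so all remaining points lie in $R(X)$.

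Fix a point that should be found, with sets $X_1,X_2$. As $w(X_1\cup X_2)\le2M$, each group receives in expectation at most one item of $X_1\cup X_2$. By the Chernoff bound it receives more than $g$ with probability at most $2^{-g}$. If it receives at most $g$, each repetition puts them into distinct cells with probability at least $1/2$. The point is found if this happens at least once in every group. There are $O(M)$ groups and $O(Ms)$ points, so the error probability is $O(M^2s2^{-g})$. This is small enough for a suitable $g$.

Every point ever formed has its second coordinate in $Y(X)$. For a group belonging to $b$, the first coordinates lie in $[0,g^2b]$, and these ranges have total length $\tO(M)$ over all groups. By (T3), the additions inside the groups cost $\tO(M|Y(X)|)$ in total, and so does each level of the tree.

To recover $X_1$ and $X_2$, keep all intermediate sets and trace the point back. At each addition, scan one summand and look up the difference in the other.
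\end{proof}

The second subroutine deals with the items that are too heavy for $S_2$, together with the choice of $i$ in \eqref{eq:att}. Put $\mu=\min\{c,\Delta_L^2\}$.

\begin{lemma}\label{lem:window}
Let $B$ be a multiset of weights at most $\Delta_L$, given by multiplicities, with $w(B)\le w(L)$.
\begin{itemize}
\item[(a)] After preprocessing in time $\tO(n+\mu)$, one can test in constant time whether an integer $x\le3c$ lies in $\Sigma(B)$.
\item[(b)] Let $I$ be an interval with $\max I\le3c$, and let $1\le p_1<\dots<p_q\le p$ with $1\le q\le\Delta_F$. The sets
\[
I\cap\bigl(\Sigma(B)+\{P_i:0\le i<p_j\}\bigr),\qquad j=1,\dots,q,
\]
can be computed in total time $\tO(n+\mu+\Delta_F^2+q|I|)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (b), put $p_0=0$ and split the indices into the runs $[p_{j-1},p_j)$. It suffices to treat each run and to accumulate the results. Given (a), a set of values $P_i$ of diameter $\delta$ is treated by one FFT convolution in time $\tO(|I|+\delta)$, because only a segment of $\Sigma(B)$ of that length matters. Note that different runs occupy disjoint ranges of values $P_i$.

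\emph{Case $\mu=c$.} Part (a) follows from (T1). In (b) we discard all $P_i>3c$. The diameters of the runs then add up to at most $3c$.

\emph{Case $\mu=\Delta_L^2$.} Apply Section~\ref{sec:split} with $k=1$ and with $s$ replaced by the least power of two that is at least $\max\{2,\Delta_L\}$. With these parameters let $\Theta=(\lambda+1)M_1=\tO(\mu)$, and let $\sigma=w(B)$. We claim that membership in $\Sigma(B)$ is periodic on $[\Theta,\sigma-\Theta]$, with some period $e\le\Delta_L$.

Delete a set $E$ of weight at most $\lambda M_1$ so that $X=B\setminus E$ is $1$-stable or empty. If $X$ is empty, so is $[\Theta,\sigma-\Theta]$, and we take $e=1$. Otherwise let $e$ be the greatest common divisor of the weights in $X$. Since $w(X)>M_1$, the set $X$ has at least $h_1$ items, and each item is a $1$-block. By Lemma~\ref{lem:fill} with $Z=\emptyset$, the elements of $\Sigma(X)$ in $[M_1,w(X)-M_1]$ are exactly the multiples of $e$ there. For $x\in[\Theta,\sigma-\Theta]$, this interval contains all of $x-\Sigma(E)$. Hence $x\in\Sigma(B)$ if and only if $x$ is congruent modulo $e$ to an element of $\Sigma(E)$. This proves the claim.

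For (a), compute $\Sigma(B)\cap[0,\Theta+e]$ by (T1). Every query in $[0,\sigma]$ reduces to this range by periodicity and by the symmetry $x\mapsto\sigma-x$.

For (b), discard $i$ if $I-P_i$ misses $[0,\sigma]$. The values $P_i$ for which $I-P_i$ meets $[0,\Theta]$ lie in an interval of length at most $\Theta+|I|$. Treating them run by run costs $\tO(\Theta+q|I|)$. The same holds for the values for which $I-P_i$ meets $[\sigma-\Theta,\sigma]$.

For every other $i$ we have $I-P_i\subseteq[\Theta,\sigma-\Theta]$. For these indices we may replace $\Sigma(B)$ by the periodic set $(\Sigma(B)\cap[\Theta,\sigma-\Theta])+e\Z$, and $P_i$ by $P_i\bmod e$. Each run then costs $\tO(|I|+e)$. Finally, $qe\le\Delta_F\Delta_L\le\Delta_F^2+\mu$.
\end{proof}

\subsection{The leader's algorithm}

We subtract the leader's items from the capacity group by group. The heavy items and $C$ come first, followed by $E_{k_0},\dots,E_s$. By Lemma~\ref{lem:split}, the bound on the number of rows doubles at each step, while the bound on the number of relevant columns halves.

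\begin{theorem}\label{th:obj}
A randomized algorithm with running time
\[
\tO\bigl(n+\Delta_F^2+\min\{c,\Delta_L^2\}\bigr)
\]
returns a feasible solution of the Objective-control problem \eqref{eq:obj} that is optimal with probability at least $1-1/(n+c)$. In particular, its running time is $\tO(n+\Delta^2)$.
\end{theorem}

\begin{proof}
Among the solutions with $c-w(S_1)\ge P_p$, if there are any, a best one has $S_1=\emptyset$. Its value is the largest element of $\Sigma(L)$ not exceeding $c-P_p$. Consecutive elements of $\Sigma(L)$ differ by at most $\Delta_L\le\mu$. We therefore find this value with Lemma~\ref{lem:window}(a), scanning downwards from $\min\{c-P_p,w(L)\}$.

For the other solutions we compute the gaps by Lemma~\ref{lem:greedy}. Gaps of length $1$ only give the value $0$, which $S_1=S_2=\emptyset$ attains. The remaining gaps fall into $O(\log(2\Delta_F))$ classes, according to the power of two $s\ge2$ with $s/2<\ell\le s$. Fix a nonempty class. It has fewer than $2\Delta_F/s$ gaps, and $s<2\Delta_F$. For each of its gaps we shall find all attainable points in $[0,s]^2$.

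\smallskip
\emph{Step 1: tables.} Let $A$ be the set of small \LL-items and let $H=L\setminus A$. A set $S_2$ of weight at most $s$ lies in $A$. Apply Lemma~\ref{lem:split} to $A$ and write $M=M_{k_0}$. With Lemma~\ref{lem:table} compute all sets $R(E_k)$ and the set
\[
R^-=\{(x,y)\in R(C):x\le M\}.
\]
By Lemma~\ref{lem:split}(a) and (b), this takes time $\tO(n+s^2)$. We assume for now that these tables are correct.

We claim that $R(C)$ is the union of the sets $G+(U\times\{0\})$ over the following three pairs:
\[
\begin{array}{ll}
G=R^-, & U=\{0\};\\[2pt]
G=\{(M+s-x-y,\,y):(x,y)\in R^-\},\quad & U=\{w(C)-M-s\};\\[2pt]
G=\{0\}\times(Y(C)\cap[0,s]), & U=d\Z\cap[M,w(C)-M].
\end{array}
\]
If $C=\emptyset$ we use only the first pair, and the third pair is dropped if its set $U$ is empty.

The first pair gives the points of $R(C)$ with $x\le M$. Exchanging $X_1$ with the set of unused items shows that $(x,y)\mapsto(w(C)-x-y,y)$ is an involution of $R(C)$. Hence the second pair gives only points of $R(C)$, and it gives all those with $x\ge w(C)-M$. By Lemma~\ref{lem:split}(c), the third pair gives exactly the points with $M\le x\le w(C)-M$. This proves the claim.

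In each case $G\subseteq[0,M+s]\times Y(C)$, and $U$ is a single point $v$ or a progression $v,v+d,\dots,v+Kd$, where $v\ge-s$. We carry out the next two steps for each pair $(G,U)$.

\smallskip
\emph{Step 2: starting values.} Let $\Lambda=M+2s+w(A\setminus C)$, which is $\tO(s^2/k_0)$. For each gap $[o,o+\ell)$ of the class we compute
\[
T_o=[0,\Lambda]\cap\bigl(c-o-\{P_i:0\le i<p(o)\}-\Sigma(H)-U\bigr).
\]
We have $\Sigma(H)+U=v+\Sigma(B)$, where $B$ consists of $H$ and, for the third pair, $K$ copies of $d$. So all sets $T_o$ can be read off from one application of Lemma~\ref{lem:window}(b). Its thresholds are the distinct numbers $p(o)$, and its interval is $I=[c-v-\Delta_F-\Lambda,\,c-v]$. Here $\max I\le c+s\le3c$, and
\[
q|I|\le\frac{2\Delta_F}{s}\bigl(\Delta_F+\tO(s^2)\bigr)=\tO(\Delta_F^2).
\]
This step thus takes time $\tO(n+\mu+\Delta_F^2)$.

\smallskip
\emph{Step 3: one sweep per gap.} For $\Phi,\Psi\subseteq\Z^2$ write
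\[
\Phi\ominus\Psi=\{(t-x,\,y+y'):(t,y)\in\Phi,\ (x,y')\in\Psi\}.
\]
Start with $\Phi=(T_o\times\{0\})\ominus G$. For $k=k_0,2k_0,\dots,s$, first restrict $\Phi$ to
\begin{equation}\label{eq:box}
[0,\ s+w(E_k\cup\dots\cup E_s)]\times[0,s],
\end{equation}
and then replace $\Phi$ by $\Phi\ominus R(E_k)$.

Every point of the final set $\Phi$ is attainable, because $H,C,E_{k_0},\dots,E_s$ are disjoint. Conversely, let $(u,y)\in[0,s]^2$ be attained by $S_1,S_2$ and $i$. The parts of $S_1$ and $S_2$ in $C$ give a point $(x_G,y_G)+(x_U,0)$ with $(x_G,y_G)\in G$ and $x_U\in U$, for one of the three pairs. Their parts in $E_k$ give a point $(x_k,y_k)\in R(E_k)$. By \eqref{eq:att},
\[
c-o-P_i-w(S_1\cap H)-x_U=u+x_G+\sum_kx_k .
\]
The right-hand side lies in $[0,\Lambda]$, so this number belongs to $T_o$. Before iteration $k$ it has led to the point
\[
\Bigl(u+\sum_{k'\ge k}x_{k'},\ \ y_G+\sum_{k'<k}y_{k'}\Bigr),
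\]
which lies in \eqref{eq:box}. It is therefore never discarded, and $(u,y)$ is found.

We now bound the size of $\Phi\ominus R(E_k)$. By Lemma~\ref{lem:split}(a), its first coordinates lie in an interval of length $\tO(s^2/k)$. Its second coordinates are subset sums of $C\cup E_{k_0}\cup\dots\cup E_k$ and are at most $2s$. By Lemma~\ref{lem:split}(b) they take fewer than $4k$ values. The set therefore has $\tO(s^2)$ points. The same argument with $k=k_0$ applies to the initial set.

By (T3), a sweep takes time $\tO(s^2)$. All sweeps of the class together take time $\tO(\Delta_Fs)=\tO(\Delta_F^2)$.

\smallskip
\emph{Step 4: the solution.} Over all gaps, select a computed point with $y\le u<\ell$ and $y$ largest. Compare it with the value from the first paragraph and with $0$. If the value from the first paragraph is best, one SSP computation gives $S_2$.

If the point is best, trace it back through its sweep. The tables and the sets $Z_y$ provide $S_2$, and we arrive at some $t\in T_o$. With Lemma~\ref{lem:window}(a) we find $i<p(o)$ such that $c-o-v-t-P_i\in\Sigma(B)$. By construction, $L\setminus S_2$ has a subset $S_1$ of weight $c-o-P_i-u$, and one SSP computation finds it. In both cases the SSP computation takes time $\tO(n+\mu)$, by (T1) or (T2).

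Only $O(\log^2(2\Delta_F))$ tables are computed in all. For a suitable $\alpha$ they are all correct with probability at least $1-1/(n+c)$. An incorrect table merely lacks some points, so feasibility and the running time are unaffected.
\end{proof}

It is natural to ask whether the quadratic term can be reduced. In {\sc Three-way Partition} we are given $m$ positive integers of total sum $3t$ and must split them into three parts of sum $t$. Dynamic programming takes time $O(mt^2)$. Bringmann, D\"urr and W\k{e}grzycki \cite{BDW} leave open whether the exponent of $t$ can be lowered. Any further progress on our exponent has to answer that question.

\begin{theorem}\label{th:objlb}
If Problem~\eqref{eq:obj} can be solved in time $n^{O(1)}\Delta^{2-\eps}$ for some $0<\eps<1$, even just for $|F|=1$, then {\sc Three-way Partition} can be solved in time $m^{O(1)}t^{2-\eps}$.
\end{theorem}

\begin{proof}
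We may assume that all given integers are at most $t$. Let them be the weights of the \LL-items, let $F$ consist of one item of weight $t+1$, and let $c=2t$. Then $\Delta=t+1$.

If $w(S_1)<t$, the \FF-item is packed and less than $t$ remains. If $w(S_1)\ge t$, it is not packed and $2t-w(S_1)\le t$ remains. Hence \LL{} earns $t$ exactly when $L$ has two disjoint subsets of weight $t$.
\end{proof}

\section{Constraint-control model}\label{sec:con}

In Problem~\eqref{eq:con} only one \LL-item comes after the \FF-items, and it should be as light as possible. Number the \LL-items $1,\dots,m$ so that $w_1\le\dots\le w_m$, and put $\sigma_j=w_1+\dots+w_j$, with $\sigma_0=0$. For $W\in\Sigma(L)\cap[0,c]$ with $W\ne w(L)$, let $j(W)$ be the smallest index omitted by some subset of weight $W$. The task is to maximize $\rho(c-W)-w_{j(W)}$.

Let $D_j$ be the set of all $W\in\Sigma(L)\cap[0,c]$ such that every subset of weight $W$ contains the items $1,\dots,j$. These are the weights still unsettled after the first $j$ items have been tried. Their number falls quickly.

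\begin{lemma}\label{lem:forced}
For $0\le j\le m$ we have $|D_j|\le(c+1)/(j+1)$.
\end{lemma}

\begin{proof}
The numbers $W-\sigma_i$ with $W\in D_j$ and $0\le i\le j$ lie in $[0,c]$. We show that they are distinct. Suppose $W-\sigma_i=W'-\sigma_{i'}$ with $i<i'$. A subset of weight $W'$ contains the items $i+1,\dots,i'$. Removing them leaves a subset of weight $W$ without item $i+1$. This contradicts $W\in D_j$.
\end{proof}

To test the remaining candidates we need the subset sums of many suffixes of $L$. We obtain them by listing only the entries in which a dynamic programming array differs from its shift. This device was developed for modular SSP \cite{ABB,CI} and was used for scheduling in \cite{FW}.

\begin{theorem}\label{th:con}
An optimal solution of the Constraint-control problem \eqref{eq:con} can be computed deterministically in time $\tO(n+c)$.
\end{theorem}

\begin{proof}
Assume $L\ne\emptyset$, and let $J\le m$ be the largest index with $\sigma_{J-1}\le c$. A subset witnessing $j(W)$ contains all earlier items, so $j(W)\le J$. Moreover $\sigma_J\le2c$. Put
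\[
B_j=\Sigma(\{j+1,\dots,m\})\cap[0,c],\qquad 0\le j\le J .
\]

Compute $B_J$ by (T1). For $j=J,\dots,1$ we have $B_{j-1}=B_j\cup B_j'$, where $B_j'=(B_j+w_j)\cap[0,c]$. We keep the indicator string of $B_j$ and a string of $c$ zeros in the structure (T5). The string of $B_j'$ is obtained by a constant number of operations. Binary search with equality tests lists the positions where the two strings differ, in polylogarithmic time each. We then insert the elements of $B_j'\setminus B_j$.

Since $|B_j'|\ge|B_j|-w_j$, the number of differing positions is at most $2|B_j'\setminus B_j|+w_j$. The sets $B_j'\setminus B_j$ are pairwise disjoint subsets of $[0,c]$. Altogether at most $2(c+1)+\sigma_J=O(c)$ positions are listed. For each $x\in B_0$ we record the largest $j\le J$ with $x\in B_j$. As the sets are nested, membership in any $B_j$ can now be tested in constant time.

Start from $D_0=B_0$ and consider $j=1,\dots,J$. For $W\in D_{j-1}$, a subset of weight $W$ without item $j$ exists if and only if $W-\sigma_{j-1}\in B_j$. In that case $j(W)=j$, and otherwise $W\in D_j$. By Lemma~\ref{lem:forced}, all values $j(W)$ are found with
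\[
\sum_{j=1}^J|D_{j-1}|\le(c+1)\sum_{j=1}^J\frac1j=\tO(c)
\]
tests.

Lemma~\ref{lem:greedy}(a) supplies $\rho$ on $[0,c]$, so we can select the best $W$. One application of (T1) to $L\setminus\{j(W)\}$ then yields $S_1$.
\end{proof}

For this variant the exponent of the capacity cannot be lowered, provided SETH holds.

\begin{theorem}\label{th:conlb}
Under SETH, Problem~\eqref{eq:con} cannot be solved in time $n^{O(1)}c^{1-\eps}$ for any $\eps>0$, even if $|F|=1$.
\end{theorem}

\begin{proof}
Under SETH, no algorithm decides in time $m^{O(1)}t^{1-\eps}$ whether $m$ positive integers, each at most $t$, have a subset of sum $t$ \cite{ABHS}. Given such an instance, let $L$ consist of these integers and one further item of weight $1$. Let $F$ consist of one item of weight $t+2$, and let $c=2t+1$.

If $w(S_1)<t$, the \FF-item is packed and less than $t$ remains. Otherwise $2t+1-w(S_1)\le t+1$ remains. Thus \LL{} earns $t$ exactly when some set $S_1$ of weight $t$ omits an item of weight $1$. Items of equal weight are interchangeable, so this happens exactly for YES-instances.
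\end{proof}

\section{Conclusions}\label{sec:concl}

Against a {\sc Greedy} follower, Objective-control can be solved in randomized time $\tO(n+\Delta^2)$ and Constraint-control in deterministic time $\tO(n+c)$. The exponent in the second bound is optimal under SETH. For the first bound we have shown only that a smaller exponent would carry over to {\sc Three-way Partition}.

Two questions remain for Objective-control. The first is whether Lemma~\ref{lem:table}, and with it Theorem~\ref{th:obj}, can be derandomized, perhaps by the methods of \cite{Chan}. The second is whether time $\tO(n+\Delta_L^2)$ suffices when the \FF-items are arbitrarily heavy. By the reduction in Theorem~\ref{th:objlb}, this would solve {\sc Three-way Partition} in time near-linear in the number of integers plus the square of the largest one.

\end{document}
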